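# A linearly implicit Euler method with convex constraints for inverse problems without the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the linearly implicit Euler scheme that Zhong, Wang and Tong derived from asymptotical regularization with a non-smooth strongly convex penalty. The scheme is run with a large time step and suitable damping, and is stopped when its increment falls below a tolerance $\varepsilon$. In place of the tangential cone condition we assume that an exact Newton correction exists and is comparable to the error in direction and length. If $\varepsilon$ dominates the propagated noise and a resolution error on a sublevel set of the penalty, the error is $O(\varepsilon)$ after $O(\varepsilon^{-2})$ linear solves, with constants independent of the degree of ill-posedness. For a class of box-constrained coefficient problems with a positive state and an injective observation operator, this gives convergence from every initial guess with a total variation penalty. For the Robin coefficient problem of the heat equation with positive boundary temperature, we prove that the tangential cone condition fails, and that the scheme nevertheless attains the minimax rate $|\log\delta|^{-1/2}$ on sets of bounded variation in $O(|\log\delta|)$ steps. Explicit schemes with bounded steps, started from zero, need exponentially more steps in the worst case.

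Keywords: nonlinear inverse problems, linearly implicit Euler method, non-smooth constraints, global convergence, convergence rate

## 1. Introduction

This paper concerns an ill-posed equation

$$F(x)=y \tag{1.1}$$

between real Hilbert spaces $\mathcal X$ and $\mathcal Y$, to be solved from data $y^\delta$ with $\|y^\delta-y\|\le\delta$, $\delta>0$. Features of the solution such as jumps, sparsity or pointwise bounds are encoded in a strongly convex, possibly non-smooth functional $\Theta$.

For this problem Zhong, Wang and Tong [22] introduced an asymptotical regularization of Newton type. From an outer iterate $\bar x$ it follows the flow

$$\xi'(t)=F'(\bar x)^*\big(y^\delta-F(\bar x)-F'(\bar x)(x(t)-\bar x)\big),\qquad x(t)=\nabla\Theta^*(\xi(t)). \tag{1.2}$$

Their analysis rests on the tangential cone condition of [8],

$$\|F(x)-F(\bar x)-F'(\bar x)(x-\bar x)\|\le\eta\|F(x)-F(\bar x)\|. \tag{1.3}$$

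They also compared four discrete schemes on a Robin coefficient problem and on optical tomography. In most tests the fastest was the linearly implicit Euler step

$$\xi_{n+1}=\xi_n+\Delta t\Big(I+\frac{\Delta t}{\mu}F'(x_n)^*F'(x_n)\Big)^{-1}F'(x_n)^*\big(y^\delta-F(x_n)\big),\qquad x_{n+1}=\nabla\Theta^*(\xi_{n+1}), \tag{1.4}$$

with $\mu=2c_0$, where $c_0$ is the convexity constant of $\Theta$. The scheme (1.4) is not analysed in [22], and (1.3) is not verified for the test problems. One would like to know whether (1.4) converges on such problems and why it is so fast.

Earlier results do not settle this. For linear operators, a scheme of the form (1.4) was studied by Jin and Lu [12], and the flow by Jin and Wang [14]. For nonlinear operators, the Landweber, inexact Newton and Levenberg–Marquardt methods with convex penalties in [6, 11, 13, 15] are analysed under cone conditions such as (1.3), as is the classical method in [7]. The main alternative is range invariance of the derivative [2, 4, 16, 17], which yields local results for Newton-type methods, chiefly with quadratic penalties. Global convergence is known for specially designed methods [1], and for Newton's method in a finite-dimensional Robin problem with suitable measurements [9]. We know of no convergence result for (1.4) with a non-smooth penalty under range invariance.

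We show that (1.4), run with a large step, needs no cone condition. We stop it by the size of its increment, as in the error-oriented Newton methods of [3], and not by the discrepancy principle. The results are as follows.

- Under an angle condition weaker than the usual local range invariance, the error is $O(\varepsilon)$ after $O(\varepsilon^{-2})$ steps, for every tolerance $\varepsilon$ above the noise and resolution levels (theorem 3.5). Convergence also holds in the Bregman distance (theorem 3.6). Under the same hypotheses the flow (1.2) can stall forever (example 3.8).
- For a class of bilinear coefficient problems with a positive state, convergence is global for every injective observation operator, without a source condition (theorem 4.2).
- The Robin problem of [22] belongs to this class when the boundary temperature is positive, as it is for the test data used there. Condition (1.3) fails for it with every constant $\eta$ (proposition 5.5). The scheme attains the minimax rate in $O(|\log\delta|)$ steps (theorem 5.3), whereas explicit schemes with bounded steps, started from zero, can need $\exp(c\varepsilon^{-2})$ steps for accuracy $\varepsilon$ (proposition 5.4).

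The proof starts from the observation in [22] that the iterates can be confined to a sublevel set of $\Theta$. There the bound on $\Theta$ is a consequence of (1.3). Here a bound on $\Theta$ makes the unresolved part of the error small, this gives descent, and descent renews the bound. Treating an approximation error as additional noise is familiar from multilevel methods [19].

Section 2 collects facts from convex analysis. Section 3 contains the abstract theory, section 4 the global convergence theorem, and section 5 the rates for the Robin problem.

## 2. Preliminaries from convex analysis

The following facts can be found in [21]. Let $\Theta:\mathcal X\to(-\infty,\infty]$ be proper and lower semi-continuous, with effective domain $\mathcal D(\Theta)$, and let $\Theta-c_0\|\cdot\|^2$ be convex for some $c_0>0$. For $\xi\in\partial\Theta(x)$ the Bregman distance satisfies

$$D_\xi\Theta(\bar x,x):=\Theta(\bar x)-\Theta(x)-\langle\xi,\bar x-x\rangle\ge c_0\|\bar x-x\|^2. \tag{2.1}$$

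The conjugate $\Theta^*$ has a gradient with Lipschitz constant $1/(2c_0)$. The point $x=\nabla\Theta^*(\xi)$ is the unique minimizer of $\Theta-\langle\xi,\cdot\rangle$, and $\xi\in\partial\Theta(x)$. Since $D_\xi\Theta(\bar x,x)=\Theta(\bar x)+\Theta^*(\xi)-\langle\xi,\bar x\rangle$, for $x_+=\nabla\Theta^*(\xi_+)$ we have

$$D_{\xi_+}\Theta(\bar x,x_+)\le D_\xi\Theta(\bar x,x)+\langle\xi_+-\xi,x-\bar x\rangle+\frac{\|\xi_+-\xi\|^2}{4c_0}. \tag{2.2}$$

Our main example is defined on $\mathcal X=L^2(\Omega)$, where $\Omega$ is a bounded Lipschitz domain. For a box $\mathcal D=\{x:\underline x\le x\le\overline x\text{ a.e.}\}$ with constant bounds and indicator function $\iota_{\mathcal D}$, put

$$\Theta(x)=\frac1{2\beta}\|x\|^2+|x|_{TV}+\iota_{\mathcal D}(x),\qquad\beta>0. \tag{2.3}$$

Then $c_0=1/(2\beta)$. The sublevel sets are bounded in $BV\cap L^\infty$ and hence compact in $L^2(\Omega)$.

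## 3. Convergence of the linearly implicit method

**Assumption 3.1.** The functional $\Theta$ is as in section 2, and (1.1) has a solution $x^\dagger\in\mathcal D(\Theta)$.

Fix $\xi_0\in\mathcal X$, and set $x_0=\nabla\Theta^*(\xi_0)$ and $D_0=D_{\xi_0}\Theta(x^\dagger,x_0)$.

**Assumption 3.2.** There are constants $0<m\le L$ and a convex set $\mathcal C\subset\mathcal D(\Theta)\cap\mathcal D(F)$ with the following properties.

(a) $\mathcal C$ contains every $x\in\mathcal D(\Theta)$ with $c_0\|x-x^\dagger\|^2\le D_0$.

(b) For each $x\in\mathcal C$ the linearization $F'(x):\mathcal X\to\mathcal Y$ is bounded, and there is $v\in\mathcal X$ such that

$$F(x)-F(x^\dagger)=F'(x)v,\qquad\langle v,x-x^\dagger\rangle\ge\max\Big\{m\|x-x^\dagger\|^2,\frac{\|v\|^2}{L}\Big\}. \tag{3.1}$$

No differentiability of $F$ is used beyond (3.1). Unlike (1.3), this condition persists with the same constants when $F$ is followed by any bounded linear operator.

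Suppose that $F'(\bar x)=F'(x)R(\bar x,x)$ with $\|R(\bar x,x)-I\|\le\eta<1$, which is range invariance. Integration along a segment then gives $v$ with $\|v-e\|\le\eta\|e\|$, where $e=x-x^\dagger$. Consequently

$$\|v\|^2\le2\langle v,e\rangle-(1-\eta^2)\|e\|^2\le(1+\eta)\langle v,e\rangle,$$

and (3.1) holds with $m=1-\eta$ and $L=1+\eta$.

### 3.1. The method and its termination

With $\alpha=\mu/\Delta t$, the scheme (1.4) takes the following form. We allow inexact linear solves.

**Algorithm 1.** Choose $0<\mu<4c_0/L$, $\alpha>0$ and $0<\varepsilon\le1$. For $n=0,1,\dots$:

1. Put $A_n=F'(x_n)$ and compute $d_n=(\alpha I+A_n^*A_n)^{-1}A_n^*(F(x_n)-y^\delta)$, up to an error of norm at most $\delta/(2\sqrt\alpha)$.
2. If $\|d_n\|\le\varepsilon$, set $n(\varepsilon)=n$ and return $x_n$.
3. Otherwise set $\xi_{n+1}=\xi_n-\mu d_n$ and $x_{n+1}=\nabla\Theta^*(\xi_{n+1})$.

The value $\mu=2c_0$ of [22] is admissible whenever $L<2$, in particular under range invariance. A smaller $\mu$ amounts to using a smaller, still valid, convexity constant.

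Define

$$Q_\alpha(x)=\alpha\big(\alpha I+F'(x)^*F'(x)\big)^{-1},\qquad\mathcal U=\{z\in\mathcal C:\Theta(z)\le\Theta(x^\dagger)+1\}.$$

The ill-posedness will enter only through the resolution error

$$\omega(\alpha)=\sup\{\|Q_\alpha(x)(z-x^\dagger)\|:x\in\mathcal C,\ z\in\mathcal U\}. \tag{3.2}$$

The spectral theorem gives, for all $e\in\mathcal X$ and $\lambda\in\mathcal Y$,

$$\|Q_\alpha(x)e\|\le\|e-F'(x)^*\lambda\|+\sqrt\alpha\,\|\lambda\|. \tag{3.3}$$

**Lemma 3.3.** *(a) For all $x,z\in\mathcal C$,*

$$\|Q_\alpha(x)(z-x^\dagger)\|\le\omega(\alpha)\max\{1,\Theta(z)-\Theta(x^\dagger)\}. \tag{3.4}$$

*(b) Let $\mathcal C$ be bounded and $\mathcal U$ relatively compact. Suppose that $F'(x)$ is defined and injective for every $x\in\overline{\mathcal C}$, and that $F'(x_k)^*\lambda\to F'(x)^*\lambda$ for each $\lambda$ whenever $\mathcal C\ni x_k\rightharpoonup x$. Then $\omega(\alpha)\to0$ as $\alpha\to0$.*

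**Proof.** (a) Let $s$ be the maximum in (3.4). By convexity, $x^\dagger+(z-x^\dagger)/s\in\mathcal U$.

(b) Let $\alpha_k\to0$, $x_k\in\mathcal C$ and $e_k\in\mathcal U-x^\dagger$. After passing to a subsequence, $x_k\rightharpoonup x\in\overline{\mathcal C}$ and $e_k\to e$. By (3.3),

$$\limsup_k\|Q_{\alpha_k}(x_k)e_k\|\le\inf_\lambda\|e-F'(x)^*\lambda\|=0,$$

because $F'(x)^*$ has dense range. □

We abbreviate

$$e_n=x_n-x^\dagger,\quad D_n=D_{\xi_n}\Theta(x^\dagger,x_n),\quad Q_n=Q_\alpha(x_n),\quad g_n=L\|Q_ne_n\|+\frac{\delta}{\sqrt\alpha},$$

and introduce the constants

$$c_1=\frac12\Big(\frac1L-\frac\mu{4c_0}\Big),\quad\kappa=\frac{mc_1}4,\quad R=\|\xi_0\|+\frac{D_0}{c_1},\quad\tau_0=\frac4\kappa\max\Big\{L+1,\frac{LR}m\Big\}.$$

Note that $c_1>0$ and $\kappa\le1/8$.

**Lemma 3.4.** *Let assumptions 3.1 and 3.2 hold, and let $x_n\in\mathcal C$. Then*

$$m\|e_n\|\le\|d_n\|+g_n. \tag{3.5}$$

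*If moreover $g_n\le\kappa\|d_n\|$, then*

$$D_{n+1}\le D_n-\mu c_1\|d_n\|^2. \tag{3.6}$$

**Proof.** Let $v_n$ be given by (3.1). Then $\|v_n\|\le L\|e_n\|$. Since $\|(\alpha I+A_n^*A_n)^{-1}A_n^*\|\le1/(2\sqrt\alpha)$, we have

$$d_n=(I-Q_n)v_n+r_n,\qquad\|r_n\|\le\delta/\sqrt\alpha.$$

The operator $Q_n$ is self-adjoint with $0\le Q_n\le I$. Moving it onto $e_n$ gives

$$\langle d_n,e_n\rangle\ge\langle v_n,e_n\rangle-g_n\|e_n\|,\qquad\|d_n\|\le\|v_n\|+\delta/\sqrt\alpha. \tag{3.7}$$

The first inequality and (3.1) imply (3.5).

Now let $g_n\le\kappa\|d_n\|$. Then $\|e_n\|\le2\|d_n\|/m$ and $\|v_n\|\ge(1-\kappa)\|d_n\|$. From (3.7), (3.1) and $m\le L$ we get

$$\langle d_n,e_n\rangle\ge\Big(\frac{(1-\kappa)^2}L-\frac{2\kappa}m\Big)\|d_n\|^2\ge\Big(\frac1L-c_1\Big)\|d_n\|^2.$$

Inserting this in (2.2) yields (3.6). □

**Theorem 3.5.** *Let assumptions 3.1 and 3.2 hold, and suppose that*

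$$\tau_0\Big(\omega(\alpha)+\frac\delta{\sqrt\alpha}\Big)\le\varepsilon\le1. \tag{3.8}$$

*Then algorithm 1 is well defined, (3.6) holds for all $n<n(\varepsilon)$, and*

$$n(\varepsilon)\le\frac{D_0}{\mu c_1\varepsilon^2},\qquad\|x_{n(\varepsilon)}-x^\dagger\|\le\frac{2\varepsilon}m,\qquad\|\xi_{n(\varepsilon)}\|\le\frac R\varepsilon. \tag{3.9}$$

**Proof.** We argue by induction. Suppose that $\|d_k\|>\varepsilon$ and (3.6) hold for all $k<n$. Then $D_n\le D_0$, so $x_n\in\mathcal C$ by (2.1). Moreover,

$$\|\xi_n\|\le\|\xi_0\|+\frac\mu\varepsilon\sum_{k<n}\|d_k\|^2\le\|\xi_0\|+\frac{D_0}{c_1\varepsilon}\le\frac R\varepsilon.$$

Since $\xi_n\in\partial\Theta(x_n)$, it follows that

$$\Theta(x_n)-\Theta(x^\dagger)\le\langle\xi_n,e_n\rangle\le R\|e_n\|/\varepsilon.$$

We now apply (3.4), (3.8) and (3.5) in turn:

$$g_n\le L\omega(\alpha)\Big(1+\frac{R\|e_n\|}\varepsilon\Big)+\frac\delta{\sqrt\alpha}\le\frac\kappa4\big(\varepsilon+m\|e_n\|\big)\le\frac\kappa4\big(\varepsilon+\|d_n\|+g_n\big).$$

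Absorbing the last term gives

$$g_n\le\kappa\max\{\varepsilon,\|d_n\|\}. \tag{3.10}$$

If $\|d_n\|>\varepsilon$, lemma 3.4 gives (3.6) for the index $n$, and the induction continues. Each such step lowers $D_n\ge0$ by at least $\mu c_1\varepsilon^2$, which bounds $n(\varepsilon)$. If $\|d_n\|\le\varepsilon$, then (3.5) and (3.10) give $\|e_n\|\le2\varepsilon/m$. □

The constants in (3.9) depend on $F$ only through $m$ and $L$. The degree of ill-posedness decides which accuracies are attainable, but it does not enter the bound on the number of steps needed for an attainable accuracy.

### 3.2. Convergence in Bregman distance

For the penalty (2.3), convergence in norm does not exclude oscillations near jumps. The next theorem shows that the penalty converges as well.

**Theorem 3.6.** *Let assumptions 3.1 and 3.2 hold. As $\varepsilon\to0$,*

$$D_{\xi_{n(\varepsilon)}}\Theta(x^\dagger,x_{n(\varepsilon)})\to0\qquad\text{and}\qquad\Theta(x_{n(\varepsilon)})\to\Theta(x^\dagger),$$

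*uniformly over all runs of algorithm 1, with fixed $\xi_0$ and $\mu$, that satisfy (3.8).*

**Proof.** Let $a(\varepsilon)\in[0,D_0]$ be the supremum of $D_{n(\varepsilon)}$ over these runs, with $a(\varepsilon)=0$ if there are none. A run satisfying (3.8) for $\varepsilon$ also satisfies it for $\sqrt\varepsilon$. Put $n=n(\varepsilon)$ and $k=n(\sqrt\varepsilon)\le n$. By (3.9) and (3.6),

$$|\langle\xi_n,e_n\rangle|\le\frac{2\varepsilon}m\Big(\|\xi_k\|+\frac\mu\varepsilon\sum_{j=k}^{n-1}\|d_j\|^2\Big)\le\frac{2R}m\sqrt\varepsilon+c_2(D_k-D_n), \tag{3.11}$$

where $c_2=2/(mc_1)$. On the other hand,

$$D_n=\Theta(x^\dagger)-\Theta(x_n)+\langle\xi_n,e_n\rangle. \tag{3.12}$$

Lower semi-continuity and $\|e_n\|\le2\varepsilon/m$ give $\Theta(x^\dagger)-\Theta(x_n)\le o(1)$, uniformly over the runs. Therefore

$$(1+c_2)\,a(\varepsilon)\le c_2\,a(\sqrt\varepsilon)+o(1).$$

Taking upper limits shows that $a(\varepsilon)\to0$. Then $\langle\xi_n,e_n\rangle\to0$ by (3.11), and (3.12) gives the second assertion. □

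### 3.3. A tolerance-free rule and a comparison with the flow

Condition (3.8) requires bounds for $\omega$ and $\tau_0$. When (3.1) holds globally, the same error estimate is available without them, at the cost of one more linear solve per step.

**Corollary 3.7.** *Let assumptions 3.1 and 3.2 hold with $\mathcal C=\mathcal D(\Theta)$. Run $N\ge1$ steps of algorithm 1 without the stopping test, and let $k\le N$ minimize*

$$E_n=\|d_n\|+\|Q_n(x_n-x_0)\|.$$

*Then*

$$\|x_k-x^\dagger\|\le C\Big(N^{-1/2}+\omega(\alpha)+\frac\delta{\sqrt\alpha}\Big),$$

*where $C$ depends only on $m,L,\mu,c_0$ and on upper bounds for $\|\xi_0\|$ and $D_0$.*

**Proof.** Put $\rho=\omega(\alpha)+\delta/\sqrt\alpha$. Since $\Theta(x_0)-\Theta(x^\dagger)\le\|\xi_0\|\sqrt{D_0/c_0}$, (3.4) gives $\|Q_ne_0\|\le C\rho$. Thus $\|Q_ne_n\|$ and $\|Q_n(x_n-x_0)\|$ differ by at most $C\rho$. By (3.5), $\|e_n\|\le C(E_n+\rho)$ for every $n$.

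Let $\varepsilon=\max\{\tau_0\rho,(D_0/(\mu c_1N))^{1/2}\}$. If $\varepsilon\le1$, then $n(\varepsilon)\le N$, and (3.10) gives $E_{n(\varepsilon)}\le C\varepsilon$. If $\varepsilon>1$, then (3.7) gives $E_0\le L\|e_0\|+\rho\le C\varepsilon$. In both cases $E_k\le C\varepsilon$. □

These convergence properties are not inherited from the flow.

**Example 3.8.** Let $\mathcal X=\mathcal Y=\mathbb R^2$, $\mathcal C=[0,1]\times[-\frac12,1]$ and $\Theta=\frac12\|\cdot\|^2+\iota_{\mathcal C}$. Take

$$F(p,q)=\big(p-q^2/2,\ q/4\big),\qquad x^\dagger=(0,1),\qquad\xi_0=x_0=(0,-\tfrac12).$$

For $x=(p,q)\in\mathcal C$ and $e=x-x^\dagger$, the Newton correction is $v=e+((q-1)^2/2,0)$, so $\|v-e\|\le\frac34\|e\|$. Also $\omega(\alpha)=O(\alpha)$. Hence the results above apply with $\mu=2c_0=1$.

However, $F'(x_0)^*(y-F(x_0))=-(\frac38,\frac3{32})$ lies in the interior of the normal cone of $\mathcal C$ at $x_0$, and $\nabla\Theta^*$ is the projection onto $\mathcal C$. For exact or slightly noisy data, the flow (1.2) and the Landweber-type iteration therefore stay at $x_0$ forever.

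## 4. Global convergence for coefficient problems

Let $\mathcal X=L^2(\Omega)$, and let $\mathcal D$ be a box as in (2.3). When an unknown coefficient $x$ multiplies the state in a linear differential equation or boundary condition, the forward map can often be written as

$$u_x+S(xu_x)=u^0,\qquad F(x)=y^0-K(xu_x). \tag{4.1}$$

Here $u^0$ and $y^0$ are the state and the data for $x=0$. We identify a bounded function with its multiplication operator.

**Assumption 4.1.**

(a) $S$ is compact on $L^2(\Omega)$, and $I+xS$ has an inverse bounded uniformly in $x\in\mathcal D$.

(b) There are constants with $0<u_-\le u_x\le u_+$ a.e. for all $x\in\mathcal D$.

(c) $K:L^2(\Omega)\to\mathcal Y$ is bounded, linear and injective.

By (a), $I+Sx$ is also invertible, so $u_x$ is well defined. The linearization of (4.1) is

$$F'(x)h=-K(I+xS)^{-1}(u_xh),\qquad F'(x)^*\lambda=-u_x(I+S^*x)^{-1}K^*\lambda. \tag{4.2}$$

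**Theorem 4.2.** *Let assumption 4.1 hold and let $\Theta$ be given by (2.3). For every $x^\dagger\in\mathcal D\cap BV(\Omega)$ and every $\xi_0\in L^2(\Omega)$, assumption 3.2 holds with*

$$\mathcal C=\mathcal D(\Theta),\qquad m=u_-/u_+,\qquad L=u_+/u_-,$$

*and $\omega(\alpha)\to0$. Consequently, let $0<\mu<4c_0u_-/u_+$, and let $\alpha\to0$ and $\delta^2/\alpha\to0$ as $\delta\to0$. Then:*

*(a) If $\varepsilon\to0$ subject to (3.8), then $x_{n(\varepsilon)}\to x^\dagger$ in $L^2(\Omega)$ and $|x_{n(\varepsilon)}|_{TV}\to|x^\dagger|_{TV}$.*

*(b) The iterate selected in corollary 3.7 converges to $x^\dagger$ in $L^2(\Omega)$ for any choice $N=N(\delta)\to\infty$.*

**Proof.** Write $u^\dagger=u_{x^\dagger}$ and $q=xu_x-x^\dagger u^\dagger$. By (4.1), $Sq=u^\dagger-u_x$, and hence $(I+xS)q=(x-x^\dagger)u^\dagger$. Therefore

$$F(x)-F(x^\dagger)=-Kq=F'(x)v,\qquad v=\frac{u^\dagger}{u_x}(x-x^\dagger). \tag{4.3}$$

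The multiplier $u^\dagger/u_x$ takes values in $[m,L]$, which gives (3.1).

It remains to check the hypotheses of lemma 3.3(b). The set $\mathcal U$ is compact, and $F'(x)$ is injective by (4.2). Let $x_k\rightharpoonup x$ in $\mathcal D$ and put $p_k=(I+S^*x_k)^{-1}K^*\lambda$. This sequence is bounded and satisfies $p_k=K^*\lambda-S^*(x_kp_k)$, so it is relatively compact. Every limit point $p$ solves $p+S^*(xp)=K^*\lambda$. Thus $p_k\to(I+S^*x)^{-1}K^*\lambda$. The same argument gives $u_{x_k}\to u_x$ in $L^2$. Since the $u_{x_k}$ are uniformly bounded, $u_{x_k}p_k$ converges in $L^2$, as required.

Assertions (a) and (b) now follow from theorems 3.5 and 3.6 and corollary 3.7. □

Quotients of states as in (4.3) are the standard way of verifying range invariance [2, 17]. There the quotient has to be close to one, which makes the theory local. Here it only has to be bounded above and away from zero. Problems of the form (4.1) can also be treated by a special two-step procedure, which inverts $K$ and then divides by the state. Theorem 4.2 concerns the general-purpose scheme (1.4), which uses no such reformulation.

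**Example 4.3.** Consider the diffusion model of optical tomography,

$$-\nabla\cdot(k\nabla u)+xu=q\ \text{ in }\Omega,\qquad u+2\nu k\,\partial_nu=0\ \text{ on }\partial\Omega.$$

Let $\Omega$ be a connected $C^{1,1}$ domain, $k$ a known positive Lipschitz function on $\overline\Omega$, $\nu>0$, $\underline x\ge0$, and $0\le q\in L^\infty$ with $q\ne0$. Let $S_x$ be the solution operator and $S=S_0$. Then $(I+xS)^{-1}=I-xS_x$, which gives assumption 4.1(a). The comparison principle gives $u_{\overline x}\le u_x\le u_{\underline x}$, and (b) follows from the strong maximum principle and Hopf's lemma.

Theorem 4.2 thus covers the data $Wu_x$, and the photoacoustic-type data $W(xu_x)$, for every bounded injective operator $W$ on $L^2(\Omega)$, however smoothing. It does not cover the boundary measurements used for this model in [22], because that observation operator is not injective.

## 5. Convergence rate for the Robin coefficient problem

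The first test problem of [22], see also [20], is to recover $\sigma$ in

$$\begin{cases}U_t=a^2U_{ss},&0<s<\pi,\ 0<t<T,\\ U_s(0,t)=f(t),\quad U_s(\pi,t)+\sigma(t)U(\pi,t)=\varphi(t),\\ U(s,0)=U_0(s),\end{cases} \tag{5.1}$$

from $F(\sigma)=U(0,\cdot)$. Here $\mathcal X=\mathcal Y=L^2(0,T)$ and $\mathcal D=\{\sigma_-\le\sigma\le\sigma_+\}$ with $0<\sigma_-<\sigma_+$. The penalty is (2.3). We write $u_\sigma=U(\pi,\cdot)$.

**Assumption 5.1.** $U_0$ is Lipschitz, $f,\varphi\in L^\infty(0,T)$, and $u_\sigma\ge u_->0$ for all $\sigma\in\mathcal D$.

The test data of [22] come from $U^\dagger=e^{-a^2t}\sin s+s^2+2a^2t$ and satisfy this assumption for every box. Indeed, $U-e^{-a^2t}\sin s$ has initial value $s^2$, zero flux at $s=0$, and Robin data at least $2\pi$. It therefore dominates the subsolution $c(s^2+2a^2t)$ with $c=2\pi/(2\pi+\sigma_+(\pi^2+2a^2T))$, and $u_\sigma\ge c\pi^2$.

The solution of the heat equation with zero initial value, zero flux at $s=0$ and flux $q$ at $s=\pi$ is the time convolution of $q$ with

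$$G(s,t)=\frac a{\sqrt{\pi t}}\sum_{j\in\mathbb Z}\exp\Big(-\frac{(s-(2j+1)\pi)^2}{4a^2t}\Big).$$

Hence (5.1) has the form (4.1), with the Volterra operators $Sq=G(\pi,\cdot)*q$ and $Kq=G(0,\cdot)*q$. Both are compact on $L^2$, and their adjoints are obtained by time reversal. The kernel $G(\pi,t)$ is $a/\sqrt{\pi t}$ plus a smooth function, so $S$ and $S^*$ map $L^\infty$ boundedly into $C^{1/2}[0,T]$.

A Neumann series in an exponentially weighted norm shows that $I+\sigma S$, $I+S\sigma$ and $I+S^*\sigma$ have inverses bounded on $L^2$ and on $L^\infty$, uniformly in $\sigma\in\mathcal D$. Since $u^0\in C^{1/2}$, the functions $u_\sigma$ are uniformly bounded in $C^{1/2}[0,T]$. In particular $u_\sigma\le u_+$ for some $u_+$.

### 5.1. The resolution error

Logarithmic estimates are typical of the sideways heat equation [5]. We need one of sharp order up to the final time. Its proof combines the power series used in motion planning [18] with the classical infinite convolution of [10, section 1.3].

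**Lemma 5.2.** *Let $g\in L^2(\mathbb R)$ vanish outside $(0,T)$, with $\|g\|\le1$ and $\|g(\cdot-h)-g\|\le\sqrt h$ for all $h>0$. For every integer $N\ge1$ there is $q\in L^2(0,T)$ with*

$$\|g-Kq\|_{L^2(0,T)}\le\frac{4\pi}{a\sqrt N},\qquad\|q\|\le4^N.$$

*The same holds with $K^*$ in place of $K$.*

**Proof.** Put $\gamma=16\pi^2/a^2$ and $\ell_i=\gamma/(N+i)^2$ for $i\ge1$. Let $\phi$ be the convolution of the uniform probability densities on all the intervals $[0,\ell_i]$. It is a smooth probability density supported in $[0,\gamma/N]$. Thus $p=\phi*g$ is smooth, vanishes for $t\le0$, and satisfies $\|p-g\|\le\sqrt{\gamma/N}$. Differentiating each of the first $j$ factors once gives

$$\|p^{(j)}\|\le\prod_{i=1}^j\frac2{\ell_i}=\Big(\frac2\gamma\Big)^j(j!)^2\binom{N+j}j^2\le4^N\Big(\frac8\gamma\Big)^j(j!)^2.$$

The series

$$w(s,t)=\sum_{j\ge0}\frac{s^{2j}}{a^{2j}(2j)!}\,p^{(j)}(t)$$

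therefore converges with all its derivatives for $0\le s\le\pi$. It solves the heat equation with zero initial value, $w_s(0,\cdot)=0$ and $w(0,\cdot)=p$. So $Kq=p$ on $(0,T)$ for $q=w_s(\pi,\cdot)$. Using $(j!)^2\le(2j-1)!$ for $j\ge1$, we find

$$\|q\|\le\frac{4^N}\pi\sum_{j\ge1}\Big(\frac{8\pi^2}{\gamma a^2}\Big)^j\le4^N.$$

Time reversal gives the assertion for $K^*$. □

In particular $K^*$ has dense range. Hence $K$ is injective and assumption 4.1 holds.

**Theorem 5.3.** *Let assumption 5.1 hold. Fix $M>0$, any $\xi_0\in L^2(0,T)$, $0<\mu<4c_0u_-/u_+$ and $0<b<2$. Run algorithm 1 with*

$$\Delta t=\delta^{-b},\qquad\varepsilon=\tau|\log\delta|^{-1/2},$$

*where $\tau$ is a sufficiently large constant. For small $\delta$, uniformly in $\sigma^\dagger\in\mathcal D$ with $|\sigma^\dagger|_{TV}\le M$, the output $\sigma^\delta$ satisfies*

$$\|\sigma^\delta-\sigma^\dagger\|\le C|\log\delta|^{-1/2},\qquad n(\varepsilon)\le C|\log\delta|.$$

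*For each such $\sigma^\dagger$ we have $|\sigma^\delta|_{TV}\to|\sigma^\dagger|_{TV}$. If the linear systems are solved by conjugate gradients in exact arithmetic, $O(|\log\delta|^3)$ solutions of the heat equation suffice in total.*

**Proof.** Let $\sigma\in\mathcal D$ and $e\in\mathcal U-\sigma^\dagger$. Then $\|e\|_\infty+|e|_{TV}\le C$. Put

$$\psi=(I+S^*\sigma)(e/u_\sigma),$$

extended by zero outside $(0,T)$. The functions $1/u_\sigma$ and $S^*(\sigma e/u_\sigma)$ are bounded in $C^{1/2}[0,T]$, and

$$\int_0^{T-h}|e(t+h)-e(t)|^2dt\le2h\|e\|_\infty|e|_{TV}.$$

The two end intervals contribute $O(h)$ to the squared norm of $\psi(\cdot-h)-\psi$. Hence $\|\psi(\cdot-h)-\psi\|\le C\sqrt h$, and lemma 5.2 applies to a fixed multiple of $\psi$. By (4.2),

$$e+F'(\sigma)^*\lambda=u_\sigma(I+S^*\sigma)^{-1}(\psi-K^*\lambda).$$

Thus (3.3) gives $\omega(\alpha)\le C(N^{-1/2}+\sqrt\alpha\,4^N)$. With $N=\lceil|\log\alpha|/8\rceil$ we obtain

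$$\omega(\alpha)\le C|\log\alpha|^{-1/2},\qquad0<\alpha\le\tfrac12. \tag{5.2}$$

The constants $D_0$ and $\tau_0$ are bounded uniformly in $\sigma^\dagger$, and $\alpha=\mu\delta^b$. So (3.8) holds for large $\tau$ and small $\delta$. Theorems 3.5 and 3.6 give all assertions except the last.

The Laplace transform of $G(0,\cdot)$ is $\hat G(z)=a/(\sqrt z\sinh(\pi\sqrt z/a))$, and $|\hat G(1+i\theta)|\le Ce^{-c\sqrt{|\theta|}}$. In the inversion formula for the kernel $G(0,t-t')$, truncate the integral to $|\theta|\le j/(e^2T)$ and replace $e^{i\theta(t-t')}$ by its Taylor polynomial of degree $j-1$. This produces a kernel of rank at most $j$ with uniform error at most $Ce^{-c\sqrt j}$. By (4.2), the operator $\alpha I+A_n^*A_n$ therefore has at most $J=O(|\log\delta|^2)$ eigenvalues $\lambda_i$ above $2\alpha$.

The polynomial

$$\Big(1-\frac\lambda{2\alpha}\Big)^l\prod_i\Big(1-\frac\lambda{\lambda_i}\Big)$$

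equals one at zero and is bounded by $2^{-l}$ on the spectrum. The exact solution of the linear system has energy norm at most $\|F(\sigma_n)-y^\delta\|\le C$. After $J+l$ conjugate gradient steps from zero, the error in $d_n$ is thus at most $C2^{-l}/\sqrt\alpha$. Taking $l=O(|\log\delta|)$ meets the requirement of algorithm 1. Each conjugate gradient step costs one linearized and one adjoint heat equation, and there are $O(|\log\delta|)$ linear systems. □

By corollary 3.7 and (5.2), the same error rate is obtained without knowing $\tau$, by taking $N=\lceil|\log\delta|\rceil$ steps and selecting an iterate as described there.

### 5.2. Optimality and comparison with explicit schemes

**Proposition 5.4.** *Let assumption 5.1 hold and let $M\ge\sigma_+-\sigma_-$. There is $c>0$ with the following properties.*

*(a) For small $\delta$, every reconstruction method has worst-case error at least $c|\log\delta|^{-1/2}$ on $\{\sigma\in\mathcal D:|\sigma|_{TV}\le M\}$.*

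*(b) For every small $\varepsilon$ there is a $\sigma^\dagger$ in this set with the following property. Suppose that $\xi=\sum_iF'(\sigma_i)^*r_i$ with $\sigma_i\in\mathcal D$, and that $\|\nabla\Theta^*(\xi)-\sigma^\dagger\|\le\varepsilon$. Then*

$$\sum_i\|r_i\|\ge c\exp(c\varepsilon^{-2}).$$

*The same holds with integrals in place of sums.*

**Proof.** Let $I_h=(T-h,T)$. We have $G(0,t)\le Ce^{-c/t}$, and the values of $(I+S^*\sigma)^{-1}g$ on $I_h$ depend only on the values of $g$ there. By (4.2),

$$\|F'(\sigma)^*r\|_{L^\infty(I_h)}\le Ce^{-c/h}\|r\|. \tag{5.3}$$

(a) The coefficients $\sigma_-$ and $\sigma_-+(\sigma_+-\sigma_-)1_{I_h}$ are $(\sigma_+-\sigma_-)\sqrt h$ apart. By (4.3) and the dual form of (5.3), their data differ by at most $Ce^{-c/h}$. This is at most $\delta$ for $h=c'/|\log\delta|$ with a suitable $c'>0$. The same noisy data can then come from either coefficient.

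(b) Let $\sqrt h=4\varepsilon/(\sigma_+-\sigma_-)$ and $\sigma^\dagger=\sigma_-+(\sigma_+-\sigma_-)1_{I_{h/2}}$. If the asserted lower bound fails, with $c$ small enough, then (5.3) gives $\beta\xi\le\sigma_-$ on $I_h$.

The function $\sigma=\nabla\Theta^*(\xi)$ minimizes $\frac1{2\beta}\|\sigma-\beta\xi\|^2+|\sigma|_{TV}$ over $\mathcal D$. Replacing its right-continuous representative on $I_h$ by the running minimum from $T-h$ keeps it in $\mathcal D$ and increases neither term. By uniqueness, $\sigma$ is nonincreasing on $I_h$. For $T-h<t<T-h/2$ we then have

$$(\sigma(t)-\sigma_-)+(\sigma_+-\sigma(t+h/2))\ge\sigma_+-\sigma_-.$$

Squaring and integrating gives $\|\sigma-\sigma^\dagger\|\ge(\sigma_+-\sigma_-)\sqrt h/2=2\varepsilon$, a contradiction. □

For $\delta\le1$, residuals and linearized residuals are bounded on $\mathcal D$. Started from $\xi_0=0$, the flow (1.2) therefore needs an artificial time of order at least $\exp(c\varepsilon^{-2})$ to guarantee accuracy $\varepsilon$. The Landweber-type and explicit Runge–Kutta schemes need that many steps when their step sizes are capped, as in [22]. For sufficiently accurate data, algorithm 1 needs $O(\varepsilon^{-2})$ steps and $O(\varepsilon^{-6})$ solutions of the heat equation.

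### 5.3. Failure of the tangential cone condition

Finally we show that no theory based on (1.3) applies to this problem near an interior point of the box.

**Proposition 5.5.** *Let assumption 5.1 hold, and let $\sigma_-<\operatorname{ess\,inf}\sigma^\dagger\le\operatorname{ess\,sup}\sigma^\dagger<\sigma_+$. Every $L^\infty$-neighbourhood of $\sigma^\dagger$ contains a sequence $\sigma_j\in\mathcal D$ such that*

$$\frac{\|F(\sigma_j)-F(\sigma^\dagger)-F'(\sigma^\dagger)(\sigma_j-\sigma^\dagger)\|}{\|F(\sigma_j)-F(\sigma^\dagger)\|}\to\infty.$$

**Proof.** Take $0\ne\chi\in C_c^\infty(0,T)$, extended by zero, and put

$$g_j=\chi\cos(jt),\qquad q_j=(I+\sigma^\dagger S)^{-1}g_j.$$

The function $r\mapsto G(\pi,r)\chi(t-r)-a(\pi r)^{-1/2}\chi(t)$ vanishes at infinity, and its variation on $(0,\infty)$ is bounded uniformly in $t$. Since $\int_0^\infty(\pi r)^{-1/2}e^{-ijr}dr=j^{-1/2}e^{-i\pi/4}$, we obtain

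$$\sqrt j\,Sg_j=a\chi\cos(jt-\pi/4)+O(j^{-1/2})$$

uniformly on $[0,T]$. Next,

$$Sq_j=(I+S\sigma^\dagger)^{-1}Sg_j=Sg_j-(I+S\sigma^\dagger)^{-1}S\sigma^\dagger Sg_j.$$

Hence $\|Sq_j\|_\infty=O(j^{-1/2})$. Since $S$ is compact and $\sqrt j\,Sg_j\rightharpoonup0$, also

$$\sqrt j\,Sq_j-a\chi\cos(jt-\pi/4)\to0\quad\text{in }L^2. \tag{5.4}$$

Define $u_j=u^\dagger-Sq_j$ and $\sigma_j=\sigma^\dagger+g_j/u_j$. For large $j$ we have $u_j\ge u_-/2$. So $\sigma_j$ lies in $\mathcal D$ and in the given neighbourhood if $\|\chi\|_\infty$ is small. Moreover $\sigma_ju_j=\sigma^\dagger u^\dagger+q_j$, which shows that $u_j=u_{\sigma_j}$. Therefore

$$F(\sigma_j)-F(\sigma^\dagger)=-Kq_j=-Kg_j+K(\sigma^\dagger Sq_j)=o(j^{-1/2}).$$

Here $Kg_j=O(1/j)$ by integration by parts, and the second term is controlled by (5.4) and the compactness of $K$.

On the other hand, $-Kq_j=F'(\sigma^\dagger)(g_j/u^\dagger)$. Using (5.4) once more,

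$$\sqrt j\,\big[F'(\sigma^\dagger)(\sigma_j-\sigma^\dagger)-F(\sigma_j)+F(\sigma^\dagger)\big]=F'(\sigma^\dagger)\frac{\sqrt j\,g_jSq_j}{u_ju^\dagger}\rightharpoonup\frac a{2\sqrt2}F'(\sigma^\dagger)\frac{\chi^2}{(u^\dagger)^2}.$$

The limit is nonzero because $F'(\sigma^\dagger)$ is injective. The numerator in the assertion is thus at least $cj^{-1/2}$ for large $j$, while the denominator is nonzero and $o(j^{-1/2})$. □

## References

[1] Beilina L and Klibanov M V 2012 *Approximate Global Convergence and Adaptivity for Coefficient Inverse Problems* (New York: Springer)

[2] Burger M and Kaltenbacher B 2006 Regularizing Newton–Kaczmarz methods for nonlinear ill-posed problems *SIAM J. Numer. Anal.* 44 153–82

[3] Deuflhard P 2004 *Newton Methods for Nonlinear Problems* (Berlin: Springer)

[4] Deuflhard P, Engl H W and Scherzer O 1998 A convergence analysis of iterative methods for the solution of nonlinear ill-posed problems under affinely invariant conditions *Inverse Problems* 14 1081–106

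[5] Eldén L, Berntsson F and Regińska T 2000 Wavelet and Fourier methods for solving the sideways heat equation *SIAM J. Sci. Comput.* 21 2187–205

[6] Fu Z, Han B and Chen Y 2022 Levenberg–Marquardt method with general convex penalty for nonlinear inverse problems *J. Comput. Appl. Math.* 404 113771

[7] Hanke M 1997 A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems *Inverse Problems* 13 79–95

[8] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* 72 21–37

[9] Harrach B 2021 Uniqueness, stability and global convergence for a discrete inverse elliptic Robin transmission problem *Numer. Math.* 147 29–70

[10] Hörmander L 1983 *The Analysis of Linear Partial Differential Operators I* (Berlin: Springer)

[11] Jin Q 2015 Inexact Newton–Landweber iteration in Banach spaces with nonsmooth convex penalty terms *SIAM J. Numer. Anal.* 53 2389–413

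[12] Jin Q and Lu X 2014 A fast nonstationary iterative method with convex penalty for inverse problems in Hilbert spaces *Inverse Problems* 30 045012

[13] Jin Q and Wang W 2013 Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals *Inverse Problems* 29 085011

[14] Jin Q and Wang W 2022 Dual gradient flow for solving linear ill-posed problems in Banach spaces (arXiv:2209.05682)

[15] Jin Q and Yang H 2016 Levenberg–Marquardt method in Banach spaces with general convex regularization terms *Numer. Math.* 133 655–84

[16] Kaltenbacher B 1997 Some Newton-type methods for the regularization of nonlinear ill-posed problems *Inverse Problems* 13 729–53

[17] Kaltenbacher B 2024 Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton-type methods via range invariance *IMA J. Numer. Anal.* 44 1269–312

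[18] Laroche B, Martin P and Rouchon P 2000 Motion planning for the heat equation *Int. J. Robust Nonlinear Control* 10 629–43

[19] Scherzer O 1998 An iterative multi level algorithm for solving nonlinear ill-posed problems *Numer. Math.* 80 579–600

[20] Wang Y and Liu J 2017 Identification of non-smooth boundary heat dissipation by partial boundary data *Appl. Math. Lett.* 69 42–8

[21] Zălinescu C 2002 *Convex Analysis in General Vector Spaces* (Singapore: World Scientific)

[22] Zhong M, Wang W and Tong S 2022 An asymptotical regularization with convex constraints for inverse problems *Inverse Problems* 38 045007
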